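# A SHORT CONVERGENCE PROOF FOR A LINE SEARCH VISCOSITY METHOD FOR FINITE FAMILIES OF EQUILIBRIUM PROBLEMS AND DEMICONTRACTIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chugh, Batra, Kumar and Rehman stated a strong convergence theorem for a line search viscosity method, which seeks a common solution of finitely many pseudomonotone equilibrium problems and demicontractive fixed point problems in a real Hilbert space. We give a short proof that needs no lemma on real sequences, no case analysis of the distances or step sizes, and no preliminary bound on the iterates. The printed statement omits conditions on which its own proof relies, and it is false without them. The bifunctions should vanish on the diagonal and be jointly weakly continuous, the chosen subgradients should be bounded, the averaging weights should stay away from zero, and each bifunction should have its own line search. We prove the theorem with these conditions made explicit and with the continuity requirement weakened. Examples in dimensions one and two show that none of them can simply be omitted.

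**Keywords.** Equilibrium problem, Demicontractive operator, Armijo line search, Viscosity method, Strong convergence.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65K15, 90C33

## 1. Introduction

The equilibrium problem of Muu and Oettli [1] and Blum and Oettli [2] gives a common form to minimization problems, variational inequalities and Nash games. Let $Q_1,\dots,Q_N$ be closed convex subsets of a real Hilbert space $H$, and let $Q$ be their intersection. For a bifunction $h_j:Q_j\times Q_j\to\mathbb R$, let $EP(h_j,Q)$ be the set of $p\in Q$ such that $h_j(p,y)\ge0$ for all $y\in Q$. Given demicontractive operators $S_1,\dots,S_M:H\to H$, we look for a point of

$$\Gamma=\bigcap_{j=1}^N EP(h_j,Q)\cap\bigcap_{k=1}^M \mathrm{Fix}(S_k). \tag{1.1}$$

When no Lipschitz constant is available, an Armijo search can be used to find a hyperplane separating the current point from the solutions. See Iusem and Svaiter [3] for variational inequalities and Tran et al. [4] for equilibrium problems. In 2015, Vuong et al. [5] combined a line search with the viscosity technique, which goes back to Moudafi [6]. In 2020, Jolaoso et al. [7] treated finite families by projecting onto one averaged cut. Chugh et al. [8] then added an inertial term and the product weights of Isiogugu et al. [9]. Their main result, [8, Theorem 3.6], is the subject of this paper.

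The usual analysis of these methods branches twice. First, one asks whether the Armijo steps tend to zero. In each case one shows that the proximal residual vanishes, and then passes to the limit in an optimality condition; see [8] or Dinh and Kim [10, Theorem 2]. Second, one asks whether the distance to the expected limit is eventually monotone, and applies the lemma of Xu [11] or that of Maingé [12]. Saejung and Yotkaew [13] packaged the second branching as one lemma on real sequences, and Aoyama and Kohsaka [14] proved a general viscosity theorem for sequences of quasinonexpansive mappings. Recently, Barros et al. [15] treated Halpern's iteration in $\mathbb R^n$ through another scalar lemma. These tools need their own proofs, and they leave the analysis of the line search untouched.

As printed, [8, Theorem 3.6] is false (Example 5.1). Its proof relies on the following conventions, which the statement omits or leaves ambiguous.

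* **(C1)** $h_j(x,x)=0$ on $Q$. This is used in [8, (3.13), (3.18)].
* **(C2)** $h_j$ is jointly weakly continuous on $Q\times Q$. This is used in [8, (3.59), (3.64)], although only continuity in the first variable is listed.
* **(C3)** The affine functions defining the cuts have a common Lipschitz constant, and their weights stay away from zero. This is what justifies the uniform estimate [8, (3.46)].
* **(C4)** The line search is run separately for each $j$, as the argument at [8, (3.62)] requires. The projection step is skipped only if the condition for skipping it holds for every $j$.

Section 5 shows that the theorem fails if any one of these is omitted.

In this paper we prove the theorem under these conventions, in an arbitrary real Hilbert space and with (C2) replaced by a weaker condition. The proof has three simplifications. (1) We compare the trial point preceding the accepted one directly with the minimum value of the proximal problem. This removes the first branching, the optimality condition and the need to show that the proximal residual vanishes. (2) One inequality for unsquared distances removes the second branching, the lemmas on real sequences and the preliminary proof of boundedness. (3) We work with the closed convex hull of $\Gamma$, so we need not prove that $\Gamma$ is closed or convex.

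## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $a_+=\max\{a,0\}$.

**Definition 2.1.** A bifunction $h$ is *pseudomonotone* on $Q$ if $h(x,y)\ge0$ implies $h(y,x)\le0$ for all $x,y\in Q$. For $x,v\in Q$ we put

$$\partial h(x,v)=\{g\in H:\ h(x,y)\ge h(x,v)+\langle g,y-v\rangle\ \text{ for all } y\in Q\}.$$

This set contains every subgradient taken relative to a domain larger than $Q$.

**Definition 2.2.** An operator $S:H\to H$ with a fixed point is *$\eta$-demicontractive*, where $0\le\eta<1$, if $\|Sy-p\|^2\le\|y-p\|^2+\eta\|y-Sy\|^2$ for all $y\in H$ and $p\in \mathrm{Fix}(S)$. Expanding the square gives the equivalent form

$$2\langle y-Sy,\,y-p\rangle\ge(1-\eta)\|y-Sy\|^2. \tag{2.1}$$

The operator $I-S$ is *demiclosed at zero* if $y_n\rightharpoonup q$ and $y_n-Sy_n\to0$ imply $Sq=q$.

**Lemma 2.3** ([16]). *The metric projection $P_D$ onto a nonempty closed convex set $D\subset H$ is nonexpansive. For $x\in H$ and $y\in D$,*

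$$\langle x-P_Dx,\,y-P_Dx\rangle\le0,\qquad \|P_Dx-y\|^2\le\|x-y\|^2-\|x-P_Dx\|^2.$$

We also use four textbook facts [16]: Banach's contraction principle, the existence of weakly convergent subsequences of bounded sequences, the weak closedness of closed convex sets, and the existence of a unique proximal point for a proper lower semicontinuous convex function.

**Assumption 1.** The bifunction $h$ has the following properties.

1. $h$ is pseudomonotone on $Q$, and $h(x,x)=0$ for $x\in Q$.
2. (a) If $x_n\rightharpoonup q$ in $Q$ and $y\in Q$, then $\limsup_n h(x_n,y)\le h(q,y)$.

   (b) If $\{x_n\},\{w_n\},\{u_n\}\subset Q$ are bounded and $\|x_n-w_n\|\to0$, then $h(x_n,u_n)-h(w_n,u_n)\to0$.
3. $h(x,\cdot)$ is convex and subdifferentiable on $Q$ for each $x\in Q$.

**Remark 2.4.** Convention (C2) implies item 2. Part (a) is immediate. For (b), every subsequence has a further subsequence with $x_n\rightharpoonup x$ and $u_n\rightharpoonup u$, and along it both terms tend to $h(x,u)$. The converse fails: in infinite dimensions, $h(x,y)=\langle x,y-x\rangle$ satisfies Assumption 1 on $H$ but not (C2).

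## 3. Main Results

Throughout this section, $\Gamma\ne\emptyset$ and each $h_j$ satisfies Assumption 1. Each $S_k$ is $\eta_k$-demicontractive with $I-S_k$ demiclosed at zero, and $\eta=\max_k\eta_k$. The map $\phi:H\to H$ is a contraction with constant $\delta\in(0,1)$. We denote the closed convex hull of $\Gamma$ by $C$, so that $C\subset Q$.

**Algorithm 3.1.** Choose $t_0,t_1\in H$, $\phi_1,\rho\in(0,1)$, $\kappa_n^j\in[\kappa,\bar\kappa]\subset(0,\infty)$, and $\alpha_n^j>0$ with $\sum_{j=1}^N\alpha_n^j=1$. Choose $\theta_n^1\in(0,1]$ and $\theta_n^2,\dots,\theta_n^{M+1}\in[0,1]$, where the superscripts are indices, and $\tau_n\ge0$ with $\tau_n/\theta_n^1\to0$. Put

$$\beta_n^k=\theta_n^{k+2}\prod_{i=2}^{k+1}(1-\theta_n^i)\quad(1\le k<M),\qquad \beta_n^M=\prod_{i=2}^{M+1}(1-\theta_n^i).$$

By telescoping, $\sum_{k=1}^M\beta_n^k=1-\theta_n^2$.

*Step 1.* Take $\gamma_n\ge0$ with $\gamma_n\|t_n-t_{n-1}\|\le\tau_n$, and compute

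$$x_n=P_Q\big(t_n-\gamma_n(t_n-t_{n-1})\big),\qquad u_n^j=\operatorname*{argmin}_{y\in Q}\Big\{h_j(x_n,y)+\frac{\|y-x_n\|^2}{2\kappa_n^j}\Big\}. \tag{3.1}$$

*Step 2.* For each $j$, let $v_n^j$ be the first of the points $v=x_n+\rho^m(u_n^j-x_n)$, $m=1,2,\dots$, such that

$$-h_j(v,u_n^j)\ge\frac{\phi_1}{2\kappa_n^j}\|x_n-u_n^j\|^2. \tag{3.2}$$

*Step 3.* Choose $g_n^j\in\partial h_j(v_n^j,v_n^j)$, put $l_n^j(t)=\langle g_n^j,t-v_n^j\rangle$, and compute

$$y_n=P_{E_n}x_n,\qquad E_n=\Big\{t\in H:\sum_{j=1}^N\alpha_n^jl_n^j(t)\le0\Big\}.$$

*Step 4.* Compute

$$z_n=\theta_n^2y_n+\sum_{k=1}^M\beta_n^kS_ky_n,\qquad t_{n+1}=\theta_n^1\phi(t_n)+(1-\theta_n^1)z_n.$$

We impose the following conditions. The first three are those of [8, Theorem 3.6], and the fourth is (C3).

(i) $\theta_n^1\to0$ and $\sum_n\theta_n^1=\infty$.

(ii) $\liminf_n\theta_n^2>\eta$.

(iii) $\liminf_n\beta_n^k>0$ for each $k$.

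(iv) $L:=\sup_{n,j}\|g_n^j\|<\infty$, and $\liminf_n\alpha_n^j>0$ for each $j$.

**Remark 3.2.** Under (C1) and (C4), every infinite run of [8, Algorithm 3.1] is a run of Algorithm 3.1. There are two points to check.

First, [8] has no $P_Q$ in (3.1). Its Step 1 is then defined only when the extrapolated point lies in every $Q_j$, and in that case $P_Q$ has no effect.

Second, [8] sets $y_n=v_n^j$ when $0\in\partial h_j(v_n^j,v_n^j)$. If this holds for every $j$, then (3.2) forces $x_n=u_n^j=v_n^j$, and Step 3 with $g_n^j=0$ returns the same point.

**Lemma 3.3.** *Algorithm 3.1 is well defined, and $C\subset E_n$ for all $n$.*

*Proof.* A subdifferentiable function is lower semicontinuous, so $u_n^j$ exists. Comparing it with $y=x_n$ in (3.1) gives

$$-h_j(x_n,u_n^j)\ge\frac{\|x_n-u_n^j\|^2}{2\kappa_n^j}. \tag{3.3}$$

If $u_n^j\neq x_n$, then (3.2) holds for large $m$, by $\phi_1<1$ and Assumption 1(2a). If $u_n^j=x_n$, it holds for $m=1$. For $p\in\Gamma$, pseudomonotonicity gives $l_n^j(p)\le h_j(v_n^j,p)\le0$. Thus the closed convex set $E_n$ contains $\Gamma$, and hence $C$. □

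The next estimate is standard.

**Lemma 3.4.** *Assume (ii) and (iii). There is $b>0$ such that, for all large $n$ and all $p\in C$,*

$$\|x_n-y_n\|^2+b\sum_{k=1}^M\|y_n-S_ky_n\|^2\le\|x_n-p\|^2-\|z_n-p\|^2. \tag{3.4}$$

*Proof.* Put $r_k=y_n-S_ky_n$, so that $z_n=y_n-\sum_k\beta_n^kr_k$. Inequality (2.1) is affine and continuous in $p$, so it extends from $\Gamma$ to $C$. By the Cauchy–Schwarz inequality, $\|\sum_k\beta_n^kr_k\|^2\le(1-\theta_n^2)\sum_k\beta_n^k\|r_k\|^2$. Expanding the square therefore gives

$$\|z_n-p\|^2\le\|y_n-p\|^2-(\theta_n^2-\eta)\sum_k\beta_n^k\|r_k\|^2.$$

Since $p\in E_n$, Lemma 2.3 gives $\|y_n-p\|^2\le\|x_n-p\|^2-\|x_n-y_n\|^2$. Now apply (ii) and (iii). □

**Lemma 3.5.** *Assume (ii)–(iv). Let $p\in C$ and $\Delta_n=\|x_n-p\|-\|z_n-p\|$. If $x_n\rightharpoonup q$ and $\Delta_n\to0$ along a subsequence, then $z_n\rightharpoonup q$ along it, and $q\in\Gamma$.*

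*Proof.* All limits are taken along the subsequence. The right side of (3.4) is at most $2\|x_n-p\|\Delta_n\to0$. Hence $x_n-y_n\to0$ and $y_n-S_ky_n\to0$, so $y_n\rightharpoonup q$ and $z_n\rightharpoonup q$. By demiclosedness, every $S_k$ fixes $q$. Also $q\in Q$.

Put $\sigma=\phi_1/(2\bar\kappa)$. Omitting the indices $n$ and $j$, write $v=x+\lambda(u-x)$ with $0<\lambda<1$. By (3.2) and the subgradient inequality,

$$\sigma\|x-u\|^2\le-h(v,u)\le(1-\lambda)\langle g,x-u\rangle.$$

Thus $\sigma\|x-u\|^2\le\langle g,x-u\rangle$. It follows that $\|x-u\|\le L/\sigma$ and $l(x)=\lambda\langle g,x-u\rangle\ge\sigma\|x-v\|^2$. Since $y_n\in E_n$,

$$\sigma\sum_j\alpha_n^j\|x_n-v_n^j\|^2\le\sum_j\alpha_n^j\big(l_n^j(x_n)-l_n^j(y_n)\big)\le L\|x_n-y_n\|\to0.$$

So, for each $j$, the points $u_n^j$ are bounded along the subsequence and $v_n^j-x_n\to0$.

Fix $j$ and omit it. The point $w_n=x_n+(v_n-x_n)/\rho\in Q$ was rejected in Step 2 or equals $u_n$. Either way,

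$$-h(w_n,u_n)\le\frac{\|x_n-u_n\|^2}{2\kappa_n}.$$

Let $y\in Q$ and $0<s<1$. Compare $u_n$ with $x_n+s(y-x_n)$ in (3.1), and use convexity and $h(x_n,x_n)=0$:

$$h(x_n,u_n)-h(w_n,u_n)\le h(x_n,u_n)+\frac{\|x_n-u_n\|^2}{2\kappa_n}\le s\,h(x_n,y)+\frac{s^2}{2\kappa}\|y-x_n\|^2. \tag{3.5}$$

Since $w_n-x_n\to0$, the left side tends to zero by Assumption 1(2b). Assumption 1(2a) then gives $0\le s\,h(q,y)+Ks^2$, with $K$ independent of $s$. Dividing by $s$ and letting $s\to0$ yields $h(q,y)\ge0$. □

**Theorem 3.6.** *Let each $h_j$ satisfy Assumption 1, let each $S_k$ be demicontractive with $I-S_k$ demiclosed at zero, and let $\phi$ be a contraction. Suppose that $\Gamma\neq\emptyset$ and that (i)–(iv) hold. Then the sequence $\{t_n\}$ of Algorithm 3.1 converges strongly to a point $p\in\Gamma$. Moreover, $p$ is the point of $\Gamma$ nearest to $\phi(p)$.*

*Proof.* Let $p$ be the fixed point of the contraction $P_C\phi$. By Lemma 2.3,

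$$\langle\phi(p)-p,\,q-p\rangle\le0\quad\text{for all }q\in\Gamma. \tag{3.6}$$

Write $a_n=\|t_n-p\|$, $\theta_n=\theta_n^1$ and $c=(1-\delta)/2$, and let $\Delta_n$ be as in Lemma 3.5. We consider only $n$ so large that (3.4) holds, and so $\Delta_n\ge0$. Since $p\in Q$,

$$\|z_n-p\|+\Delta_n=\|x_n-p\|\le a_n+\tau_n. \tag{3.7}$$

Fix $\varepsilon>0$. We claim that

$$a_{n+1}\le\max\{\varepsilon,\,(1-c\theta_n)a_n\}\quad\text{for all large }n. \tag{3.8}$$

Suppose instead that this inequality fails along a subsequence, and restrict $n$ to it. Take the inner product of

$$t_{n+1}-p=\theta_n\big(\phi(t_n)-\phi(p)\big)+(1-\theta_n)(z_n-p)+\theta_n\big(\phi(p)-p\big)$$

with the unit vector $e_n=(t_{n+1}-p)/a_{n+1}$. By (3.7),

$$a_{n+1}\le(1-2c\theta_n)a_n-(1-\theta_n)\Delta_n+\tau_n+\theta_n\langle\phi(p)-p,e_n\rangle. \tag{3.9}$$

Since $a_{n+1}>(1-c\theta_n)a_n$, we obtain

$$c\,a_n+\frac{1-\theta_n}{\theta_n}\,\Delta_n\le\frac{\tau_n}{\theta_n}+\langle\phi(p)-p,e_n\rangle. \tag{3.10}$$

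The right side is bounded. Hence $\Delta_n\to0$, and $a_n$, $x_n$ and $\phi(t_n)$ are bounded. Pass to a further subsequence with $x_n\rightharpoonup q$. Lemma 3.5 gives $q\in\Gamma$ and $z_n\rightharpoonup q$, and therefore $t_{n+1}\rightharpoonup q$. By $a_{n+1}>\varepsilon$ and (3.6),

$$\langle\phi(p)-p,e_n\rangle\le\varepsilon^{-1}\langle\phi(p)-p,\,t_{n+1}-p\rangle_+\to0.$$

Now (3.10) gives $a_n\to0$, and (3.9) gives $a_{n+1}\to0$. This contradicts $a_{n+1}>\varepsilon$ and proves (3.8).

Iterating (3.8) from a large index $m$ gives

$$a_{n+1}\le\max\Big\{\varepsilon,\ a_m\prod_{i=m}^n(1-c\theta_i)\Big\}.$$

The product tends to zero by (i), and $\varepsilon$ is arbitrary, so $t_n\to p$. By (3.7), $x_n\to p$ and $\Delta_n\to0$, and Lemma 3.5 gives $p\in\Gamma$. The last assertion follows from $p=P_C\phi(p)$ and $\Gamma\subset C$. □

**Remark 3.7.**

(a) By Remarks 2.4 and 3.2, Theorem 3.6 contains [8, Theorem 3.6] read with (C1)–(C4). The requirements $\sum_n\tau_n<\infty$ and $\gamma_n\le\gamma<1$ of [8] are not needed.

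(b) Using the last rejected trial point is classical [3, 4, 10]. Assumption 1(2b) is modelled on the uniform continuity on bounded sets used for variational inequalities, for example in [17]. The saving over [8, 10] is in (3.5), which reaches $h_j(q,y)\ge0$ without first proving $x_n-u_n^j\to0$.

(c) Examining the indices at which the distance fails to decrease is Maingé's idea [12], and related arguments appear in [13, 15]. The margin $c\theta_na_n$ in (3.8) is what lets the single inequality (3.10) supply boundedness, the hypothesis of Lemma 3.5 and the contradiction.

(d) The bound $L<\infty$ is automatic if each $h_j$ has an extension to $Q\times H$ that is convex in the second variable and bounded on bounded sets, and the $g_n^j$ are subgradients of these extensions. Indeed, a nonzero subgradient $g$ at $(v,v)$ satisfies $\|g\|\le h_j(v,v+g/\|g\|)$, so such subgradients are bounded when $v$ is. Lemma 3.4 gives $a_{n+1}\le(1-2c\theta_n)a_n+O(\theta_n)$, so $\{x_n\}$ is bounded. By (3.3), $\|x_n-u_n^j\|\le2\bar\kappa\|g\|$ for any subgradient $g$ at $(x_n,x_n)$. Hence $\{v_n^j\}$ is bounded, and so is $\{g_n^j\}$.

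## 4. Applications

The problems considered in [8, Section 4] all reduce to nonexpansive operators.

**Theorem 4.1.** *Let each $h_j$ satisfy Assumption 1, let each $S_k:H\to H$ be nonexpansive, and let $\phi$ be a contraction. Suppose that $\Gamma\ne\emptyset$ and that (i)–(iv) hold with $\eta=0$. Then the sequence $\{t_n\}$ of Algorithm 3.1 converges strongly to a point of $\Gamma$.*

*Proof.* A nonexpansive operator $S$ with a fixed point is $0$-demicontractive, and $I-S$ is demiclosed at zero by Browder's principle [16]. Apply Theorem 3.6. □

Each operator below is known to be nonexpansive, with the solutions of the named problem as its fixed points. It may therefore serve as any of the $S_k$. We write $J_\tau^B=(I+\tau B)^{-1}$.

**4.1. Variational Inclusion and Variational Inequality Problems.** Let $B$ be maximal monotone and let $r:H\to H$ be $\nu$-inverse strongly monotone. For the problem $0\in r(x)+Bx$, take $S=J_\tau^B(I-\tau r)$ with $0<\tau<2\nu$ [16]. If $B$ is the normal cone of a nonempty closed convex set, this is the variational inequality on that set.

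**4.2. Monotone Equilibrium Problem.** Let $r:Q\times Q\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. For $EP(r,Q)$, let $Sx$ be the unique $z\in Q$ with $r(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in Q$ [18].

**4.3. Split Null Point and Split Feasibility Problems.** Let $A\neq0$ be a bounded linear operator from $H$ to a Hilbert space $H_2$. Let $B$ and $K$ be maximal monotone on $H$ and $H_2$, and suppose that the problem $0\in Bx$, $0\in K(Ax)$ has a solution. Take $S=J_1^B\big(I-\tau A^*(I-J_1^K)A\big)$ with $0<\tau<2/\|A\|^2$ [19]. Normal cones give the split feasibility problem, and finitely many pairs $(B,K)$ give the multiple-sets versions.

## 5. Examples

Each example satisfies the printed hypotheses of [8, Theorem 3.6] and all of (C1)–(C4) except the part named. Unless stated otherwise,

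$$Q_j=Q,\quad M=1,\quad S_1=I,\quad\phi\equiv0,\quad\gamma_n=0,\quad\kappa_n^j=1,\quad\alpha_n^j=\tfrac1N,$$

$$\tau_n=n^{-2},\qquad\theta_n^1=\tfrac1{n+1},\qquad\theta_n^2=\rho=\phi_1=\tfrac12 .$$

A single bifunction may be listed twice if weights in $(0,1)$ are wanted. In every example $x_n=t_n\in Q$ and $(n+1)t_{n+1}=nz_n$. Hence

$$\sum_n n\|z_n-t_n\|<\infty\quad\text{implies}\quad t_n\to0. \tag{5.1}$$

**Example 5.1** (continuity in the first variable cannot replace (C2)). Let $Q$ be the closed unit disc in $\mathbb R^2$, and let $e=(0,1)$, $N=1$, $\kappa_n=2$ and $\lambda_n=2^{-n-3}$. We first define a sequence, and then a bifunction that generates it. Put $t_1=(\frac14,0)$ and

$$u_n=P_Q(t_n+2e),\qquad v_n=t_n+\lambda_n(u_n-t_n),\qquad t_{n+1}=\tfrac n{n+1}\big(t_n+\langle e,v_n-t_n\rangle e\big).$$

By induction, $nt_n=(\frac14,s_n)$ with $0\le s_n\le\sum_{i<n}i\lambda_i<\frac14$, and $u_n$ is the unit vector in the direction $(\frac14,s_n+2n)$. Thus $t_n\to0$. The points $u_n$ are distinct, differ from their limit $e$, and satisfy $\langle e,u_n\rangle>0.99$.

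Choose $r_n>0$ so small that the caps $\{y\in Q:\langle u_n,y\rangle>1-r_n\}$ are pairwise disjoint and lie in $\{\langle e,y\rangle>0.99\}$. Choose continuous functions $\chi_n:Q\to[0,1]$ that vanish at $t_n$ and $v_n$ and equal $1$ at the points $t_n+2^{-m}(u_n-t_n)$, $1\le m\le n+2$. Define

$$h(x,y)=\langle e,x-y\rangle+\big(0.99-\langle e,x\rangle\big)_+\sum_n\chi_n(x)\frac{(\langle u_n,y\rangle-1+r_n)_+}{r_n}.$$

Each $y$ lies in at most one cap. So $h(\cdot,y)$ is continuous, and $h(x,\cdot)$ is an attained maximum of affine functions, hence convex and subdifferentiable. If the second term is nonzero, then $\langle e,x\rangle<0.99<\langle e,y\rangle$ and $h(x,y)\le0.99-\langle e,y\rangle<0$. Thus $h(x,y)$ always has the sign of $\langle e,x-y\rangle$. In particular, $h$ is pseudomonotone, $h(x,x)=0$ and $\Gamma=\{e\}$.

The second term is nonnegative and vanishes at $(t_n,u_n)$, so Step 1 returns $u_n$. Since $\|t_n\|<\frac12$, the right side of (3.2) lies between $\frac1{32}$ and $\frac9{32}$. The left side is at most $0.01$ for $m\le n+2$, and it exceeds $\frac12$ at $v_n$. So Step 2 returns $v_n$. This point is interior to $Q$ and away from the caps, so $g_n=-e$. Steps 3 and 4 then return $t_{n+1}$. The algorithm therefore converges to $0\notin\Gamma$.

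**Example 5.2** (the diagonal in (C1)). Let $Q=\mathbb R$ and $h(x,y)=-|x-1|$. Then $\Gamma=\{1\}$, but $z_n=t_n$ for all $n$, so $t_n\to0$.

**Example 5.3** (the subgradients in (C3)). Let $Q=\mathbb R\times\{0\}\subset\mathbb R^2$, and let $S_1$ be the reflection in $Q$, so that $z_n=P_Qy_n$. Take $a=(1,0)$, $h(x,y)=\langle x-a,y-x\rangle$ and $t_1=0$. Then $\Gamma=\{a\}$, $u_n=a$, $v_n=(t_n+a)/2$ and $\|t_n-a\|\le1$. The subgradient $g_n=v_n-a+(0,2^n)$ gives

$$\|z_n-t_n\|\le l_n(t_n)/\|g_n\|\le2^{-n}.$$

By (5.1), $t_n\to0\notin\Gamma$.

**Example 5.4** (the weights in (C3), and skipping in (C4)). Let $Q=\mathbb R$, $h_1(x,y)=x_+(y-x)$ and $h_2(x,y)=(x+1)(y-x)$. Then $\Gamma=\{-1\}$. If $t_n>0$, then $y_n$ is the average of $t_n/2$ and $(t_n-1)/2$ with weights proportional to $\alpha_n^1t_n$ and $\alpha_n^2(t_n+1)$. Starting from $t_1=1$, sufficiently small weights $\alpha_n^2$ therefore keep every $t_n$ positive.

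Now take equal weights and $t_1=0$, and suppose that $0\in\partial h_1(v_n^1,v_n^1)$ alone allows us to set $y_n=v_n^1$. Then $t_n=0$ for all $n$.

**Example 5.5** (the separate searches in (C4)). Let $Q=\mathbb R^2$ and $h_j(x,y)=\langle A_jx,y-x\rangle$, where $A_1(r,s)=(\sqrt{r_+},0)$ and $A_2(r,s)=(0,s-1)$. Then $\Gamma=(-\infty,0]\times\{1\}$. Start from $t_1=(1,0)$, and use the first step $\lambda=2^{-m}$ that satisfies (3.2) for both bifunctions.

Suppose that $t_n=(r,s)$ with $0<r\le1$, and put $g=\sqrt{(r-\lambda\sqrt r)_+}$. The test for $h_2$ always holds. The test for $h_1$ reads $(1-\lambda)g\ge\sqrt r/4$. It fails for $\lambda\ge\sqrt r$ and holds for $\lambda\le\sqrt r/2$. The accepted step therefore satisfies $\sqrt r/4<\lambda<\sqrt r$ and $g\ge\sqrt r/4$. Step 3 gives $y_n=t_n-\mu\big(g,(1-\lambda)(s-1)\big)$, where

$$\mu=\lambda\,\frac{g\sqrt r+(1-\lambda)(s-1)^2}{g^2+(1-\lambda)^2(s-1)^2},\qquad \lambda\le\mu\le\lambda\max\Big\{\frac{\sqrt r}{g},2\Big\}\le4\sqrt r.$$

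Hence $r/16\le\mu g\le\max\{\lambda\sqrt r,\ \lambda^2+g^2\}<r$. So the first coordinate of $t_n$ stays positive and decays geometrically, and $\mu$ decays geometrically as well. Since $\|t_n-(0,1)\|\le\sqrt2$ for all $n$, (5.1) gives $t_n\to0\notin\Gamma$.
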